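# A Short Proof of the Sublinear Regret Bound for Scheduling Multi-Server Jobs

Claude

*Autonomous unpublished manuscript*

**Abstract.** OgaSched, due to Zhao et al., allocates several types of resources to multi-server jobs by projected online gradient ascent. Its main guarantee is an explicit $\mathcal O(\sqrt T)$ regret bound. We give a short, self-contained proof of this bound with the same assumptions, step size and constant. The ascent direction is a difference of two nonnegative vectors, and so is the displacement between two allocations. Both factors in the constant therefore follow from expanding a square and discarding its cross term. This removes the matrix formulation, the separate concavity proposition and the case analysis of the original proof. Zinkevich's classical telescoping argument is retained and proved in full. The proof also applies to non-separable utilities.

**Index Terms.** Multi-server job, online gradient ascent, regret bound, elementary proof.

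## 1 Introduction

A distributed training or graph-processing job runs on several machines at once. More resources speed up its computation but also increase its communication. Zhao, Deng, Xiang, Yan, Yin, Dustdar and Zomaya [1] express this tradeoff as a concave gain minus a penalty for the dominant overhead. Their Theorem 1 bounds the regret of online gradient ascent (OGA) for this reward under arbitrary job arrivals.

Theirs is the only proof of the theorem that we know. It combines the standard analysis of OGA [2] with three arguments specific to the model.

- *Concavity of the reward.* The constraints and the reward are rewritten with block matrices and replicated vectors.
- *The size of the gradient.* Its squared norm is split into three sums. One of them is estimated by dividing the computing instances into two classes, according to the size of their marginal gains.
- *The size of the feasible set.* Its diameter is estimated by a separate chain of four inequalities.

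Quoting a textbook regret theorem does not remove these arguments, because they verify that theorem's hypotheses. They are the part of the proof that we simplify. Our contributions are the following.

- We derive the gradient and diameter bounds together, without cases, from the sign of an inner product. The same elementary inequality handles the projection.
- We replace the concavity proposition by a direct comparison of two allocations. The comparison holds on every graph and at ties, and it allows each job type its own dominant resource.
- We show that the same proof works without the separability assumption.

Sec. 2 recalls the model, and Sec. 3 gives the proof and its extension. Sec. 4 explains by examples which version of the algorithm the theorem concerns. Sec. 5 credits earlier work, and Sec. 6 concludes.

## 2 Bipartite Scheduling with Regrets

The model and its notation come from [1]. All norms are Euclidean.

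### 2.1 Online Bipartite Scheduling

A finite bipartite graph joins job types $l\in\mathcal L$, called *ports*, to computing instances $r\in\mathcal R$. Its edges are called *channels*. The neighborhoods of $l$ and $r$ are $\mathcal R_l$ and $\mathcal L_r$.

Resource types are indexed by $k\in\mathcal K=\{1,\dots,K\}$. Instance $r$ has $c_r^k\ge0$ units of type $k$, and port $l$ requests at most $a_l^k\ge0$ units per channel. An allocation has one coordinate for each channel and resource type. The feasible allocations form the set

$$
\mathcal Y=\Big\{\boldsymbol y:\ 0\le y_{(l,r)}^k\le a_l^k\ \ \forall l,r,k,\quad \sum_{l\in\mathcal L_r}y_{(l,r)}^k\le c_r^k\ \ \forall r,k\Big\}. \tag{1}
$$

This set contains $\boldsymbol 0$, is bounded, and is defined by weak linear inequalities. Hence it is nonempty, compact and convex.

In slot $t=1,\dots,T$, the scheduler holds an allocation $\boldsymbol y(t)\in\mathcal Y$ and then observes an arbitrary arrival vector $\boldsymbol x(t)\in\{0,1\}^{\mathcal L}$.

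### 2.2 Computation-Communication Tradeoff

The reward of a slot is

$$
q(\boldsymbol x,\boldsymbol y)=
\underbrace{\sum_{l}x_l\sum_{k}f_k\Big(\sum_{r\in\mathcal R_l}y_{(l,r)}^k\Big)}_{\text{gain}}
-\underbrace{\sum_{l}x_l\max_{k}\Big\{\beta_k\sum_{r\in\mathcal R_l}y_{(l,r)}^k\Big\}}_{\text{penalty}}. \tag{2}
$$

Here $\beta_k\in[0,1]$, and each $f_k$ is concave and non-decreasing with $f_k(0)=0$.

### 2.3 Regret Minimizing

The regret is the largest possible loss against a fixed allocation chosen in hindsight:

$$
R_T=\sup_{\boldsymbol x(1),\dots,\boldsymbol x(T)}\ \sup_{\boldsymbol u\in\mathcal Y}\ \sum_{t=1}^T\Big[q\big(\boldsymbol x(t),\boldsymbol u\big)-q\big(\boldsymbol x(t),\boldsymbol y(t)\big)\Big]. \tag{3}
$$

## 3 Online Gradient Ascent

We state the assumptions and the policy of [1], and then prove the regret bound.

### 3.1 Preliminaries

**Definition 1 (Nice Setup [1]).** A setup is *nice* under the following three conditions.

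(i) The gain separates over instances:

$$
f_k\Big(\sum_{r\in\mathcal R_l}y_{(l,r)}^k\Big)=\sum_{r\in\mathcal R_l}f_r^k\big(y_{(l,r)}^k\big). \tag{4}
$$

(ii) Each $f_r^k$ is concave and continuously differentiable on $[0,\infty)$.

(iii) There are constants $\varpi_r^k>0$ with $(f_r^k)'(0)\le\varpi_r^k$.

Put $\bar a^k=\max_l a_l^k$, $\beta^*=\max_k\beta_k$ and $\varpi_r^*=\max_k\varpi_r^k$. The functions $f_r^k$ in (4) are non-decreasing because $f_k$ is. By concavity and (iii),

$$
0\le (f_r^k)'(s)\le\varpi_r^*\qquad(s\ge0). \tag{5}
$$

Our only tool comes from expanding $\|\boldsymbol v\pm\boldsymbol w\|^2$:

$$
\langle\boldsymbol v,\boldsymbol w\rangle\ge0
\quad\Longrightarrow\quad
\|\boldsymbol v-\boldsymbol w\|^2\le\|\boldsymbol v\|^2+\|\boldsymbol w\|^2\le\|\boldsymbol v+\boldsymbol w\|^2. \tag{6}
$$

In particular, (6) applies to any two vectors with nonnegative entries.

### 3.2 The Ascent Policy

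Given $\boldsymbol x$ and $\boldsymbol y$, let $k_l$ be any resource type attaining the maximum for port $l$ in (2). Define the *marginal gain* $\boldsymbol p$ and the *marginal penalty* $\boldsymbol b$ by

$$
p_{(l,r)}^k=x_l\,(f_r^k)'\big(y_{(l,r)}^k\big),
\qquad
b_{(l,r)}^k=x_l\,\beta_k\,\mathbf 1\{k=k_l\}. \tag{7}
$$

Their difference $\boldsymbol g=\boldsymbol p-\boldsymbol b$ is the vector denoted by $\nabla q$ in [1].

**Definition 2 (The OGA Policy [1]).** Start at any $\boldsymbol y(1)\in\mathcal Y$ and set

$$
\boldsymbol y(t+1)=\Pi_{\mathcal Y}\big(\boldsymbol y(t)+\eta\,\boldsymbol g(t)\big). \tag{8}
$$

Here $\boldsymbol g(t)$ is computed at $(\boldsymbol x(t),\boldsymbol y(t))$, and $\Pi_{\mathcal Y}$ returns the nearest point of $\mathcal Y$.

As in the regret analysis of [1], OgaSched means this policy with the constant step

$$
\eta=\frac{d}{\gamma\sqrt T},\qquad d=\operatorname{diam}(\mathcal Y),\qquad \gamma=\sup\|\boldsymbol g\|.
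$$

The supremum is over all arrival vectors, feasible allocations and choices of maximizers $k_l$. If $d\gamma=0$, any step may be used.

### 3.3 Regret Analysis

**Theorem 1 (Regret Upper Bound; [1, Theorem 1]).** *Assume a nice setup, and let*

$$
D=\sqrt{2\sum_{k\in\mathcal K}\sum_{r\in\mathcal R}\bar a^kc_r^k},
\qquad
\Gamma=\sqrt{\sum_{l\in\mathcal L}\sum_{r\in\mathcal R_l}\Big((\beta^*)^2+K(\varpi_r^*)^2\Big)}.
$$

*For every horizon $T\ge1$, initial allocation and tie-breaking rule,*

$$
R_T^{\mathrm{OgaSched}}\le D\,\Gamma\sqrt T.
$$

*Proof.* **1) The two constants.** By (1), every $\boldsymbol y\in\mathcal Y$ satisfies

$$
\|\boldsymbol y\|^2\le\sum_{k,r}\bar a^k\sum_{l\in\mathcal L_r}y_{(l,r)}^k\le D^2/2.
$$

On a channel $(l,r)$, the vector $\boldsymbol p$ has $K$ entries in $[0,\varpi_r^*]$, while $\boldsymbol b$ has at most one nonzero entry, which lies in $[0,\beta^*]$. Thus $\|\boldsymbol p\|^2+\|\boldsymbol b\|^2\le\Gamma^2$.

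All these vectors are nonnegative. The left half of (6), applied to two allocations and to the pair $\boldsymbol p,\boldsymbol b$, gives $d\le D$ and $\gamma\le\Gamma$.

**2) One slot.** Fix the arrivals and $\boldsymbol u\in\mathcal Y$. In slot $t$, write $\boldsymbol y=\boldsymbol y(t)$, $\boldsymbol z=\boldsymbol y+\eta\boldsymbol g$ and $\boldsymbol y^+=\Pi_{\mathcal Y}(\boldsymbol z)$.

Each $f_r^k$ lies below its tangents, so the gain at $\boldsymbol u$ minus the gain at $\boldsymbol y$ is at most $\langle\boldsymbol p,\boldsymbol u-\boldsymbol y\rangle$. The penalty at $\boldsymbol y$ equals $\langle\boldsymbol b,\boldsymbol y\rangle$. The penalty at $\boldsymbol u$ is at least $\langle\boldsymbol b,\boldsymbol u\rangle$, since each maximum is at least its $k_l$-th term. Hence

$$
\delta_t:=q(\boldsymbol x(t),\boldsymbol u)-q(\boldsymbol x(t),\boldsymbol y)\le\langle\boldsymbol g,\boldsymbol u-\boldsymbol y\rangle. \tag{9}
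$$

If $d\gamma=0$, the right side vanishes and we are done. Assume $d\gamma>0$.

The segment from $\boldsymbol y^+$ to $\boldsymbol u$ lies in $\mathcal Y$, so $\|\boldsymbol z-\boldsymbol y^++s(\boldsymbol y^+-\boldsymbol u)\|^2$ is minimized over $s\in[0,1]$ at $s=0$. Differentiating there gives $\langle\boldsymbol z-\boldsymbol y^+,\boldsymbol y^+-\boldsymbol u\rangle\ge0$. The right half of (6), followed by (9), now yields

$$
\begin{aligned}
\|\boldsymbol y^+-\boldsymbol u\|^2\le\|\boldsymbol z-\boldsymbol u\|^2
&=\|\boldsymbol y-\boldsymbol u\|^2-2\eta\langle\boldsymbol g,\boldsymbol u-\boldsymbol y\rangle+\eta^2\|\boldsymbol g\|^2\\
&\le\|\boldsymbol y-\boldsymbol u\|^2-2\eta\,\delta_t+\eta^2\gamma^2.
\end{aligned}\tag{10}
$$

**3) All slots.** Sum (10) over $t$. Since $\|\boldsymbol y(1)-\boldsymbol u\|\le d$ and $T\eta^2\gamma^2=d^2$, we obtain $0\le2d^2-2\eta\sum_t\delta_t$. Therefore

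$$
\sum_{t=1}^T\delta_t\le\frac{d^2}{\eta}=d\gamma\sqrt T\le D\,\Gamma\sqrt T.\qquad\blacksquare
$$

Inequality (10) and Step 3 use $d$ and $\gamma$ only as upper bounds. The theorem therefore also holds for the explicit step $\eta=D/(\Gamma\sqrt T)$, whenever $D\Gamma>0$.

### 3.4 Extending to Non-Separable Gains

Condition (4) has two possible readings. If it is an identity for all nonnegative arguments and some port has at least two neighbors, then $f_k(s+s')=f_k(s)+f_k(s')$, so the monotone function $f_k$ is linear. Alternatively, its right side can be taken as the definition of the gain, with non-decreasing $f_r^k$, as in the experiments of [1]. The proof above uses only the right side and covers both readings.

Separability can in fact be dropped.

**Corollary 1 (General Gains).** *Suppose the gain is $\sum_lx_lF_l$, where $F_l$ is a differentiable concave function of the allocation to port $l$, and*

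$$
0\le\frac{\partial F_l}{\partial y_{(l,r)}^k}\le\varpi_r^*\quad\text{on }\mathcal Y.
$$

*Then Theorem 1 holds for the policy (8) with $p_{(l,r)}^k=x_l\,\partial F_l/\partial y_{(l,r)}^k$.*

*Proof.* The gain entered the proof only through the bounds on the entries of $\boldsymbol p$ and the tangent inequality. Both remain valid. $\blacksquare$

In particular, the bound holds for the original reward (2) whenever the $f_k$ are differentiable on $[0,\infty)$. One may take $\varpi_r^*=\max_kf_k'(0)$.

## 4 Examples on the Scope of the Theorem

Both the proof in [1] and ours use an exact projection and a constant step. The pseudocode and discussion in [1] also contain three departures from these conventions. Each can cause linear regret, so the theorem cannot be read as covering them. The proof in Sec. 3 does not depend on this section.

In all three examples, $K=1$ and every request and capacity equals $1$.

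*The projection subroutine.* Take one instance and two ports, both active in every slot. Let the utility be $f(s)=s/2$, let $\beta_1=1$, and start at $(1/2,1/2)$. The reward is $-(y_1+y_2)/2$, so the best fixed allocation is $\boldsymbol 0$.

The subroutine in Algorithm 1 of [1] shifts the coordinates equally until their sum equals the capacity, even when this increases them. It maps $\big(\frac{1-\eta}{2},\frac{1-\eta}{2}\big)$ back to $(1/2,1/2)$, which is not the nearest feasible point. The allocation never changes, and the regret on this sequence is $T/2$.

*Geometric decay.* In the same example, use the exact projection and steps $\eta_t=\lambda^{t-1}\eta_1$, with fixed $\lambda\in(0,1)$ and $\eta_1=\mathcal O(T^{-1/2})$. Each coordinate decreases by at most $\eta_1/(2(1-\lambda))$ in total. The regret on this sequence is $(1/2-o(1))T$.

*Normalization in each slot.* After its theorem, [1] suggests the step $\eta_t=h/\|\boldsymbol g(t)\|$, where $h=d/\sqrt T$. Take four instances, utility $f(s)=s$ and $\beta_1=0$. Port 1 is joined to all four instances, and port 2 only to the first. Then $d=\sqrt5$. Let $T$ be a positive multiple of $3$, so that $h<2$.

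Initially, port 2 holds the first instance and port 1 holds the other three, which it keeps throughout. One port is active per slot, in the repeating order $1,2$ with port 1 appearing twice, that is, $1,1,2$. The gradient norms are $2,2,1$, so the allocation on the first instance cycles through

$$
(0,1)\to(h/4,\,1-h/4)\to(h/2,\,1-h/2)\to(0,1).
$$

The policy earns $h/4+1-h/2\le1$ per cycle on that instance. Giving everything to port 1 earns $2$ there and the same reward elsewhere. The regret is at least $T/3$.

## 5 Related Works

The relevant literature falls into two groups.

The first studies gradient methods on general convex sets. Linearizing the reward and telescoping the squared distance to a comparator is Zinkevich's analysis [2], presented in textbook form in [3], [4]. Inequality (10) and Step 3 are that argument, together with the standard proof of the projection inequality. We do not claim to have shortened this generic part. Weibel et al. [5] recover its bound through performance estimation. Meunier and Hendrickx [6] show that the bound is exact in the worst case over convex domains and losses.

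The second group applies the method to allocation models. Paschos et al. [7] analyze OGA for single caches and bipartite caching networks. They find the diameter of the single-cache feasible set by considering configurations that store different files. Bhattacharjee, Banerjee and Sinha [8] allow simultaneous requests and prove lower bounds. The closest work is [1], which supplies the model, the policy and the statement of Theorem 1.

Our elementary ingredients are also known. Discarding a nonnegative inner product is a folklore way to bound the diameter of a simplex. Obtaining a subgradient of a maximum from an active term is standard convex analysis. What we add to [1] is the use of the pair $\boldsymbol p,\boldsymbol b$ throughout. Keeping these vectors apart lets the diameter argument bound the gradient too, and it gives (9) directly.

## 6 Conclusions

The regret bound of OgaSched follows from one tangent comparison, three uses of inequality (6), and a telescoping sum. The two square roots in its constant arise in the same way, as bounds on a difference of nonnegative vectors. The proof needs neither a matrix formulation nor a classification of the computing instances, and it remains valid for non-separable concave gains.
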